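\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{babel}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\cov}{cov}

\begin{document}

\title{A reweighting proof that characteristic kernels detect dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Hilbert-Schmidt Independence Criterion (HSIC) measures the dependence
between two random variables, given a kernel on the domain of each. If both
kernels are characteristic, HSIC is known to vanish only at independence. The
usual proofs first convert the characteristic property into a statement about
signed measures, or about density in a function space. We give a short proof
that needs no such conversion. One marginal is reweighted, the other is
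conditioned on an event, and the definition of a characteristic kernel is
applied once to each. The argument proves the theorem of Gretton (2015) in
full, and is valid for bounded kernels on any measurable spaces.
\end{abstract}

\section{Introduction}

Let $X$ and $Y$ be random variables taking values in $\mathcal{X}$ and
$\mathcal{Y}$, with joint law $P_{XY}$ and marginals $P_X$ and $P_Y$. The
Hilbert-Schmidt Independence Criterion \cite{GreBouSmoSch05} is the squared
Hilbert-Schmidt norm of a covariance operator $C_{YX}$, which maps between
reproducing kernel Hilbert spaces (RKHSs) on the two domains. For the
associated test \cite{GreFukTeoSonetal08} to be consistent, $C_{YX}=0$ must
imply independence. Gretton \cite[Theorem 2]{Gretton15} showed this for
characteristic, translation invariant $c_0$-kernels on locally compact Polish
spaces, by adapting an argument of Lyons \cite[Lemma 3.8]{Lyons13}. Szab\'o and
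Sriperumbudur \cite[Theorem 3(i)]{SzaSri18} extended the argument to bounded
characteristic kernels on second countable spaces, and theirs is the simplest
earlier proof we know. There are also versions for unbounded kernels
\cite[Theorem 3.11]{Lyons13}, \cite[Proposition 2]{DizFebGon26}, which lie
outside the scope of this note and of its comparisons.

The characteristic property concerns probability measures, whereas the proofs
in \cite{Gretton15,SzaSri18} work with two families of signed measures. Each
therefore needs a separate result to connect the two settings. In
\cite{Gretton15}, this is the equivalence of the characteristic property and
$c_0$-universality for translation invariant kernels \cite{SriFukLan11}, which
rests on Fourier analysis. In \cite{SzaSri18}, the signed measures are checked
to be finite and of total mass zero, after which
\cite[Lemma 8]{SriGreFukLanetal10}, a consequence of the Jordan decomposition,
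applies. A third route is approximation, using the fact that a characteristic
RKHS plus the constants is dense in $L^2$ of every probability measure
\cite[Proposition 5]{FukBacJor09}.

We show that this connecting step can be dropped. Up to a constant factor,
$C_{YX}k(x,\cdot)$ is the amount by which the embedding of $P_Y$ moves when the
joint law is reweighted by an explicit probability density. Both kernels can
then be applied directly to probability measures. The strategy of treating one
variable at a time is taken from Lyons, and is classical for products of
separating classes \cite[Chapter 3, Proposition 4.6]{EthKur86}. Testing the
characteristic property on measures given by densities also occurs in the proof
of \cite[Proposition 5]{FukBacJor09}. Our contribution is the reduction of the
whole proof to one reweighting and one elementary conditioning.

\section{Results}

Let $\mathcal{X}$ and $\mathcal{Y}$ be measurable spaces, and give
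$\mathcal{X}\times\mathcal{Y}$ the product $\sigma$-algebra. Let $k$ and $l$ be
bounded real kernels on these spaces, with RKHSs $\mathcal{F}$ and
$\mathcal{G}$, such that the functions $\phi(x)=k(x,\cdot)$ and
$\psi(y)=l(y,\cdot)$ are measurable. The embedding of a probability measure $P$
on $\mathcal{X}$ is the function $\mu_P\in\mathcal{F}$ given by
$\mu_P(x)=\int k(x,x')\,dP(x')$, and $k$ is \emph{characteristic} if
$P\mapsto\mu_P$ is injective on probability measures. We use the same notation
for $l$ on $\mathcal{Y}$. With $\theta:=P_{XY}-P_XP_Y$, the covariance operator
is%
\footnote{Here $(a\otimes b)f=\langle b,f\rangle_{\mathcal{F}}\,a$ for
$a\in\mathcal{G}$ and $b,f\in\mathcal{F}$. Each function in either RKHS is
measurable, and is bounded by a fixed multiple of its norm. The embeddings and
$C_{YX}$ thus exist as weak integrals, by the Riesz representation theorem, and
they agree with the Bochner integrals whenever those exist.}
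\[
C_{YX}=\int_{\mathcal{X}\times\mathcal{Y}}\psi(y')\otimes\phi(x')\,d\theta(x',y').
\]
By the reproducing property,
\begin{equation}
\bigl(C_{YX}\phi(x)\bigr)(y)=\int k(x,x')\,l(y,y')\,d\theta(x',y')
=\cov\bigl(k(x,X),\,l(y,Y)\bigr).\label{eq:cov}
\end{equation}

We first describe the reweighting. Write $\mathbb{I}_B$ for the indicator of a
measurable set $B\subseteq\mathcal{Y}$, and fix $\varepsilon>0$ such that
$\varepsilon|k|\le1/2$ everywhere.

\begin{prop}[Reweighted marginals]\label{prop:reweight}
For each $x\in\mathcal{X}$,
\begin{equation}
Q_x(B):=P_Y(B)+\varepsilon\cov\bigl(k(x,X),\,\mathbb{I}_B(Y)\bigr)\label{eq:Q}
\end{equation}
is a probability measure on $\mathcal{Y}$, with embedding
$\mu_{P_Y}+\varepsilon\,C_{YX}\phi(x)$.
\end{prop}

\begin{proof}
The weight $w:=1+\varepsilon\bigl(k(x,X)-\E k(x,X)\bigr)$ is nonnegative and has
mean one, so $w\,dP_{XY}$ is a probability measure. For bounded measurable $g$,
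\[
\E[w\,g(Y)]=\E g(Y)+\varepsilon\cov\bigl(k(x,X),\,g(Y)\bigr).
\]
Taking $g=\mathbb{I}_B$ shows that $Q_x$ is the law of $Y$ under $w\,dP_{XY}$.
Taking $g=l(y,\cdot)$ and using \eqref{eq:cov} gives the value of its embedding
at $y$.
\end{proof}

\begin{thm}[Characteristic kernels detect dependence]\label{thm:main}
If $k$ and $l$ are characteristic, then $C_{YX}=0$ if and only if $\theta=0$.
\end{thm}

\begin{proof}
If $\theta=0$, then $C_{YX}=0$ by definition. Conversely, suppose $C_{YX}=0$.
By Proposition \ref{prop:reweight}, each $Q_x$ has the same embedding as $P_Y$.
Since $l$ is characteristic, $Q_x=P_Y$, so the covariance in \eqref{eq:Q} is
zero for all $x$ and $B$. When $P_Y(B)>0$, division by $P_Y(B)$ gives
\[
\E[k(x,X)\mid Y\in B]=\E k(x,X)\qquad\text{for all }x\in\mathcal{X}.
\]
In other words, the law of $X$ given $Y\in B$ has the same embedding as $P_X$.
Since $k$ is characteristic, these laws are equal, so
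\[
P_{XY}(A\times B)=P_X(A)P_Y(B)
\]
for every measurable $A\subseteq\mathcal{X}$. When $P_Y(B)=0$, both sides are
zero. Thus $X$ and $Y$ are independent, that is, $\theta=0$.
\end{proof}

Theorem \ref{thm:main} contains \cite[Theorem 2]{Gretton15}: a $c_0$-kernel is
bounded and continuous in each argument, and on a product of two Polish spaces
the Borel and product $\sigma$-algebras coincide. Translation invariance, local
compactness and decay at infinity play no part. The theorem contains
\cite[Theorem 3(i)]{SzaSri18} in the same way.

Working with probability measures also covers cases where the embedding of all
finite signed measures, used in \cite{Gretton15}, is not injective. Following
\cite[Example 1]{SzaSri18}, let both domains be the group $\{0,1\}$ with
addition modulo two, and let both kernels be $k(x,x')=(-1)^{x-x'}$. This is a
translation invariant $c_0$-kernel, and it is characteristic because
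$\mu_P(0)=2P(\{0\})-1$. Counting measure nonetheless embeds to zero, so
\cite[Proposition 1]{Gretton15}, which holds on $\mathbb{R}^d$, does not extend
to compact groups. The product kernel is not characteristic either, since the
point masses at $(0,0)$ and $(1,1)$ have the same embedding. The proof above
applies to this example without change.

\begin{thebibliography}{10}

\bibitem{DizFebGon26}
D.~Diz-Castro, M.~Febrero-Bande, and W.~Gonz\'alez-Manteiga.
\newblock Kernel-based independence and mean independence tests for weakly
dependent data.
\newblock arXiv:2604.28104, 2026.

\bibitem{EthKur86}
S.~N. Ethier and T.~G. Kurtz.
\newblock {\em Markov Processes: Characterization and Convergence}.
\newblock Wiley, 1986.

\bibitem{FukBacJor09}
K.~Fukumizu, F.~R. Bach, and M.~I. Jordan.
\newblock Kernel dimension reduction in regression.
\newblock {\em Annals of Statistics}, 37(4):1871--1905, 2009.

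\bibitem{Gretton15}
A.~Gretton.
\newblock A simpler condition for consistency of a kernel independence test.
\newblock arXiv:1501.06103, 2015.

\bibitem{GreBouSmoSch05}
A.~Gretton, O.~Bousquet, A.~Smola, and B.~Sch\"olkopf.
\newblock Measuring statistical dependence with Hilbert-Schmidt norms.
\newblock In {\em Algorithmic Learning Theory}, pages 63--77, 2005.

\bibitem{GreFukTeoSonetal08}
A.~Gretton, K.~Fukumizu, C.~H. Teo, L.~Song, B.~Sch\"olkopf, and A.~Smola.
\newblock A kernel statistical test of independence.
\newblock In {\em Advances in Neural Information Processing Systems 20}, pages
585--592, 2008.

\bibitem{Lyons13}
R.~Lyons.
\newblock Distance covariance in metric spaces.
\newblock {\em Annals of Probability}, 41(5):3284--3305, 2013.

\bibitem{SriFukLan11}
B.~K. Sriperumbudur, K.~Fukumizu, and G.~R.~G. Lanckriet.
\newblock Universality, characteristic kernels and RKHS embedding of measures.
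\newblock {\em Journal of Machine Learning Research}, 12:2389--2410, 2011.

\bibitem{SriGreFukLanetal10}
B.~K. Sriperumbudur, A.~Gretton, K.~Fukumizu, B.~Sch\"olkopf, and G.~R.~G.
Lanckriet.
\newblock Hilbert space embeddings and metrics on probability measures.
\newblock {\em Journal of Machine Learning Research}, 11:1517--1561, 2010.

\bibitem{SzaSri18}
Z.~Szab\'o and B.~K. Sriperumbudur.
\newblock Characteristic and universal tensor product kernels.
\newblock {\em Journal of Machine Learning Research}, 18(233):1--29, 2018.

\end{thebibliography}

\end{document}
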